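# THE WORST INITIAL HYPERPLANE FOR THE DUAL MINIMUM-NORM-POINT ALGORITHM ON RANDOM POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to a logarithmic factor in the exponent, how long the dual algorithm of Fujishige and Zhan can run on a Gaussian simplex when the initial hyperplane may depend on the points. Take $m$ independent standard Gaussian points in $\mathbf R^n$ with $n/2\le m\le n$. With probability tending to one, the worst initial separating supporting-hyperplane costs $\exp(n^{1/3+o(1)})$ major cycles, while the best costs fewer than $m$. The upper bound holds simultaneously for all insertion rules in Wolfe's method, for any $m\le n$ points whose coordinates are independent with bounded densities and second moments. For larger $m$ we prove the weaker bound $m^{O(\sqrt n)}$. The lower bound comes from an embedding theorem: a prescribed nearly orthogonal problem with $n^{1/3-o(1)}$ variables occurs around some face of the Gaussian simplex, with exponentially small error.

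## 1. Introduction

S. Fujishige and P. Zhan [9] gave a dual algorithm for the problem

$$\text{Minimize } \|X\| \tag{1.1a}$$
$$\text{subject to } X\in \operatorname{conv}\{P_1,\dots,P_m\}, \tag{1.1b}$$

where $P_1,\dots,P_m\in\mathbf R^n$. It uses the minor cycles of P. Wolfe's algorithm [17], but selects the entering point by rotating a supporting hyperplane. Having tested it on random points, they reported that its efficiency depends strongly on the initial hyperplane. They also warned that it might take exponential time.

Worst-case examples are now known for several relatives of this algorithm. J. A. De Loera, J. Haddock and L. Rademacher [5] gave one for Wolfe's method with the minimum-norm insertion rule, and showed that linear programming reduces to (1.1) on a simplex. Y. Disser and N. Mosis [6] treated Wolfe's original rule and many others. T. L. Morin, N. Prabhu and Z. Zhang [13] treated the gravitational method (see [3]), which also slides along a boundary in the steepest direction. All these examples are specially constructed.

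The positive results concern particular rules. The convergence rates in [2] and [10] are for Wolfe's original rule, and the probabilistic analyses of the simplex method in [1] and [15] are for the shadow-vertex rule. L. Rademacher and C. Shu [14] showed that perturbed simplices are well conditioned, whereas Gaussian polytopes with more vertices can be exponentially ill conditioned. We know of no earlier subexponential bound on random points that covers every insertion rule, and of no superpolynomial lower bound on Gaussian points.

We prove both. Let the points be independent and standard Gaussian with $n/2\le m\le n$. Let $N_{\min}$ and $N_{\max}$ be the least and the greatest number of major cycles over all initial separating supporting-hyperplanes. There are constants $c,c'>0$ such that, with probability tending to one,

$$N_{\min}<m,\qquad 2^{\,c\,(n/\log^2 n)^{1/3}}\le N_{\max}\le 2^{\,c'n^{1/3}}. \tag{1.2}$$

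Thus a superpolynomial run needs no specially constructed points. It occurs on almost all of these simplices, including the well-conditioned ones with $m=\lceil n/2\rceil$. On the other hand, random points exclude a fully exponential run, whatever insertion rule is used.

The exponent $1/3$ has a simple explanation. A run of length $2^s$ requires about $s^2$ numerical coincidences, each accurate to about $s$ bits. The choice of a face of the simplex supplies about $m$ bits.

The bad hyperplanes depend on the points. We prove no lower bound for a normal direction fixed in advance, such as the coordinate direction used in [9].

In Section 2 we describe the algorithm as a flow. Section 3 gives the upper bounds, for arbitrary independent coordinates with bounded densities and second moments. In Section 4 we construct a small problem with a long flow, and in Section 5 we find it in a Gaussian polytope by means of the threshold theorem of K. Frankston, J. Kahn, B. Narayanan and J. Park [8]. Section 6 completes the proof of (1.2). It also extends the lower bound to polynomially many Gaussian points, with initial hyperplanes that are supporting but need not be separating.

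## 2. The Dual Algorithm and Its Flow

Let $P$ be the matrix with columns $P_j$, let $G=P^\top P$, and let $e$ denote a vector of ones. Matrix norms are operator norms. For a nonempty index set $Q$, let $X_Q$ be the minimum-norm point of the affine hull of the $P_j$ $(j\in Q)$. We call $Q$ a *corral* if these points are affinely independent and $X_Q$ is in the relative interior of their convex hull. An index $j$ is *improving* for $Q$ if $X_Q^\top P_j<\|X_Q\|^2$.

**The Dual Algorithm** ([9])

**Input:** A supporting hyperplane $C^\top X=d$, where $d=\min_j C^\top P_j$, and an index attaining this minimum.

**Step 0:** Let $Q$ consist of that index, and put $X_0:=X_Q$.

**Step 1:** If no index is improving, stop. Otherwise take the largest $\tau\ge0$ such that $(C+\tau X_0)^\top(P_j-X_0)\ge0$ for all $j$, and put $C:=C+\tau X_0$. Among the $j$ with $C^\top(P_j-X_0)=0$, add to $Q$ one that minimizes $X_0^\top P_j$.

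**Step 2:** If $Q$ is a corral, put $X_0:=X_Q$ and go to Step 1.

**Step 3:** Move $X_0$ toward $X_Q$ as far as the convex hull of the points of $Q$ permits. Delete the indices whose weights vanish, and go to Step 2.

(End)

This is the algorithm of [9] without the normalization of $C$. The initial hyperplane is separating if $d\ge0$. If $d<0$, the method of [9, Section 4] appends a coordinate equal to one to every point. That coordinate cancels from all differences and adds a constant to all squared norms, so the steps above are unchanged.

Each insertion, together with the ensuing Steps 2 and 3, is a *major cycle*. The inserted index is always improving. A *descent sequence* is any sequence of corrals in which each arises from the preceding one by inserting an arbitrary improving index and executing Steps 2 and 3. This notion covers the dual algorithm from every initial hyperplane and Wolfe's method with every insertion rule.

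We use the conic form of the problem (cf. [11]). If the points of $Q$ are linearly independent, define $w^Q\in\mathbf R^m$ by $G_{QQ}w^Q_Q=e$ and $w_j^Q=0$ $(j\notin Q)$. Put

$$v^Q=Pw^Q,\qquad g^Q=Gw^Q-e,\qquad E(w)=\tfrac12\|Pw\|^2-e^\top w,\qquad E_Q=E(w^Q). \tag{2.1}$$

Then $v^Q=X_Q/\|X_Q\|^2$ and $E_Q=-\frac12\|v^Q\|^2$, and $g^Q$ vanishes on $Q$. Such a set is a corral exactly when $w^Q_Q>0$, and $j$ is improving exactly when $g_j^Q<0$. The points of any corral with $X_Q\ne0$ are linearly independent.

**Lemma 2.1:** *Suppose that a major cycle of a descent sequence inserts $j$ into $Q$ and ends at $Q'$ with $X_{Q'}\neq0$. Then*

$$E_Q-E_{Q'}\ge\frac{(g_j^Q)^2}{2\|P_j\|^2},\qquad E_Q-E_{Q'}\ge\frac12\|v^Q-v^{Q'}\|^2. \tag{2.2}$$

(Proof) We follow a positive multiple $x$ of the weight vector of $X_0$, starting from $x=w^Q$.

Suppose first that the points of $Q\cup\{j\}$ are linearly dependent. Then Step 3 moves $x$ along a vector $u$ with $Pu=0$ and $e^\top u=1$. Here $u_j>0$, because $(g^Q)^\top u=-1$. The move decreases $E$, leaves $Px$ and $Gx-e$ unchanged, and ends with a linearly independent set.

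From then on, $x$ moves toward $w^S$, where $S$ is the current set. Throughout, $(Gx-e)_S=-\psi e_j$, where $e_j$ is the $j$th unit vector and $\psi$ decreases from $a=-g_j^Q$ to zero. Indeed, the motion is $dx_S=G_{SS}^{-1}e_j\,|d\psi|$. With $\kappa=(G_{SS}^{-1})_{jj}$ we have

$$dx_j=\kappa\,|d\psi|,\qquad dE=-\psi\kappa\,|d\psi|,\qquad \|P\,dx\|=\sqrt\kappa\,|d\psi|.$$

In particular $j$ is never deleted. The number $\kappa^{-1/2}$ is the distance from $P_j$ to the span of the other points of $S$. Hence $\kappa\ge\|P_j\|^{-2}$, which gives the first inequality.

Since $S$ only shrinks, $\kappa$ is a nondecreasing function of $\psi$. The inequalities of Cauchy–Schwarz and Chebyshev give

$$\Big(\int_0^a\sqrt\kappa\,d\psi\Big)^2\le a\int_0^a\kappa\,d\psi\le2\int_0^a\psi\kappa\,d\psi ,$$

and the second inequality follows. □

Let $H$ be a symmetric matrix and $h$ a vector. A *flow* for $(H,h)$ on $[0,T]$ is a piecewise constant $w(t)$ and a continuous piecewise linear $z(t)$ such that

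$$\dot z=Hw-h,\qquad w\ge0,\qquad z\ge0,\qquad w^\top z=0. \tag{2.3}$$

We write $y(t)=\int_0^t w$.

The dual algorithm generates a flow for $(G,e)$. Let $z=P^\top C-de$ be the slacks of the current supporting hyperplane. Regard the rotation at $Q$ as the motion $\dot C=v^Q$, $\dot d=1$, lasting for time $\tau\|X_Q\|^2$, and put $w=w^Q$ during this time. If the algorithm stops with $X_0\ne0$, continue the last motion forever. The flow is then defined as long as $X_0\neq0$.

The next lemma is a standard monotonicity estimate for reflected motions (cf. [16]).

**Lemma 2.2:** *Let $(w,z)$ and $(\tilde w,\tilde z)$ be flows on $[0,T]$, $T\ge1$, for $(H,h)$ and $(\tilde H,\tilde h)$. Suppose that $\|w\|,\|\tilde w\|\le1$, that the eigenvalues of $H$ are at least $12$, and that $\|H-\tilde H\|$, $\|h-\tilde h\|$ and $\|z(0)-\tilde z(0)\|$ are at most $\delta$. Then on $[0,T]$*

$$\|y-\tilde y\|\le T\sqrt\delta,\qquad \|z-\tilde z\|\le\|H\|T\sqrt\delta+3T\delta .$$

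(Proof) We have $z-\tilde z=H(y-\tilde y)+r$ with $\|r\|\le3T\delta$. By (2.3), $(w-\tilde w)^\top(z-\tilde z)\le0$. So the derivative of $(y-\tilde y)^\top H(y-\tilde y)$ is at most $2\|w-\tilde w\|\|r\|\le12T\delta$. Integration gives both bounds. □

## 3. Upper Bounds for All Insertion Rules

In this section we make the following assumption.

**(A)** The $mn$ entries of $P$ are independent. Each has second moment at most one and a density bounded by $\phi$, where $\phi\ge1$.

After scaling, (A) covers Gaussian perturbations of arbitrary points, and uniform points in a box, such as the problems of type 2 in [9].

We show that a long stretch with little progress forces many independent coincidences. This plan is familiar from the smoothed analysis of local search [7], [12]. Here the coincidences are nonlinear in the data and may occur at any scale.

Fix $0<\eta\le1/2$ and put $\Lambda=(mn\phi/\eta)^{10}$. We write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$, with an absolute constant in the exponent.

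For a unit vector $u$, the variable $u^\top P_j$ has density at most $\sqrt n\,\phi$, because some coordinate of $u$ is at least $n^{-1/2}$ in absolute value. If the least singular value of $P_Q$ is at most $x$, some column lies within $\sqrt{|Q|}\,x$ of the span of the others. Hence

$$\Pr\{\sigma_{\min}(P_Q)\le x\}\le2n^2\phi x\qquad(|Q|\le n). \tag{3.1}$$

Until Theorem 3.4 we assume $m\le n$. Call $P$ *regular* if its singular values lie in $[\Lambda^{-1},\Lambda]$. By (3.1) and Markov's inequality, this fails with probability at most $\eta/4$. Call an index $i$ *$a$-critical* for $Q$ if $|w_i^Q|\le a$ and $|g_i^Q|\le a$.

**Lemma 3.1:** *Let $P$ be regular and $R=\|w^Q-w^{Q'}\|>0$.*

*(1) $|E_Q-E_{Q'}|\lesssim R^2$.*

*(2) Every index in the symmetric difference $Q\triangle Q'$ is $\Lambda^2R$-critical for $Q$.*

*(3) After possibly interchanging $Q$ and $Q'$, some $i\in Q\setminus Q'$ satisfies $R\lesssim|w_i^Q|$ and $R\lesssim|g_i^{Q'}|$.*

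(Proof) Write $w,g,w',g'$ for the four vectors. We have $\|g-g'\|\le\Lambda^2R$. For $i\in Q\setminus Q'$ we have $w_i'=g_i=0$, and symmetrically for $i\in Q'\setminus Q$. This proves (2). Statement (1) follows from

$$E_Q-E_{Q'}=\sum_{i\in Q\setminus Q'}(g'_i-g_i)(w_i-w_i')+\tfrac12\|P(w-w')\|^2 .$$

Finally,

$$\Lambda^{-2}R^2\le\|P(w-w')\|^2=\sum_{i\in Q\triangle Q'}(g_i-g_i')(w_i-w_i').$$

Some term is at least $R^2/(m\Lambda^2)$, and both its factors are $\lesssim R$ in absolute value. This proves (3). □

**Lemma 3.2:** *Fix integers $p,r\ge1$, nonempty sets $Q_1,\dots,Q_r$, sets $I_1,\dots,I_r$ of $p+r-1$ indices each, and numbers $a,\rho>0$. Consider the event that $P$ is regular and, for every $k$,*

*(i) every index in $I_k$ is $a$-critical for $Q_k$;*

*(ii) $w^{Q_k}$ has distance at least $\rho$ from $V_k=\operatorname{span}\{w^{Q_l}\mid l<k\}$.*

*Its probability is at most $(\Lambda^{O(1)}a/\rho)^{pr}$.*

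(Proof) Put $F^k=w^{Q_k}+g^{Q_k}$. In each coordinate one of the two summands vanishes identically. Each coordinate is a quotient of polynomials of degree at most $2m$ in the entries of $P$. Differentiating $g^{Q_k}=Gw^{Q_k}-e$ gives

$$dG\;w^{Q_k}=D_k\,dF^k, \tag{3.2}$$

where the $i$th column of $D_k$ is $-Ge_i$ for $i\in Q_k$ and $e_i$ otherwise. The matrix $D_k$ is invertible, and $\|D_k\|\lesssim1$.

Let $F$ be the list of functions $F^k_i$ $(1\le k\le r,\ i\in I_k)$, and let $q=pr$. We show that on the event in question the Jacobian matrix of $F$ has a large minor of order $q$.

Let $\alpha_ku_k$ be the component of $w^{Q_k}$ orthogonal to $V_k$, where $\|u_k\|=1$ and $\alpha_k\ge\rho$. The vectors $f$ supported on $I_k$ with $D_kf\perp V_k$ form a space of dimension at least $p$. Choose orthonormal vectors $f_{k1},\dots,f_{kp}$ in it. For $x=D_kf_{kb}$ put

$$dG=xu_k^\top+u_kx^\top-(u_k^\top x)u_ku_k^\top,\qquad dP=\tfrac12PG^{-1}dG .$$

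The direction $dP$ has norm $\lesssim1$ and induces the variation $dG$ of $P^\top P$. Moreover, $dG$ annihilates $V_k$ and maps $w^{Q_k}$ to $\alpha_kx$. By (3.2), $dF^l=0$ for $l<k$, and $dF^k=\alpha_kf_{kb}$.

Multiply the Jacobian matrix on the right by these $q$ directions, and on the left by the $q$ orthonormal rows given by the $f_{kb}$, each placed in the block of $F^k$. The product is block triangular with determinant $\prod_k\alpha_k^p\ge\rho^q$. The Jacobian matrix has at most $(m^3n)^q$ minors of order $q$. By the Cauchy–Binet formula and Hadamard's inequality, one of them has absolute value at least $\Delta=(\rho/\Lambda^{O(1)})^q$.

Now fix a minor, and condition on all entries of $P$ except its $q$ variables. By Bézout's theorem, the $q$ functions of the minor take any given value at no more than $(2m)^q$ points where the minor is nonzero. By the area formula, the set on which these functions lie in $[-a,a]$ and the minor is at least $\Delta$ in absolute value has volume at most $(2m)^q(2a)^q/\Delta$. The joint density of the variables is at most $\phi^q$. Summing over the minors proves the lemma. □

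**Theorem 3.3:** *Assume (A) and $m\le n$. With probability at least $1-\eta$, every descent sequence has at most*

$$(n\phi/\eta)^{O(1)}\,2^{O(m^{1/3})}$$

*major cycles.*

(Proof) Let $L=\lceil c_0(m^{1/3}+\log\Lambda)\rceil$. We take the absolute constant $c_0$ large, in particular so that every factor $\Lambda^{O(1)}$ below is at most $2^{L/4}$. Put $p_0=\lceil4m/L\rceil+1$. Let $\Gamma$ be the set of powers of two in $[2^{-2m-3L},2^L]$, so that $|\Gamma|=2m+4L+1$.

We first show that, with probability at least $1-\eta$, $P$ is regular and has the following properties.

(a) No index is $2^{-m-L}$-critical for any nonempty $Q$.

(b) Every nonempty $Q$ has fewer than $p_0$ indices that are $2^{-L}$-critical.

(c) Let $\gamma\in\Gamma$ and $|J|<p_0$. Let $Q_1,\dots,Q_L$ agree outside $J$, and let $I_1,\dots,I_L\subseteq J$. Then the event of Lemma 3.2 does not occur with $p=r=L$, $a=2^{5L/4}\sqrt\gamma$ and $\rho=2^{7L/4}\sqrt\gamma$.

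For regular $P$ we have $\|w^Q\|\ge\Lambda^{-2}$. So Lemma 3.2 with $r=1$ bounds the probabilities that $P$ is regular and violates (a) or (b) by $m2^{-3L/4}$ and $4^m2^{-3Lp_0/4}$, respectively. For (c) there are at most $|\Gamma|\,3^m4^{p_0L}=2^{O(m+L)}$ choices, each of probability at most $2^{-L^3/4}$. All three totals are at most $\eta/4$ when $c_0$ is large.

Assume these properties, and suppose that a descent sequence has $2^{20L}$ major cycles. The total decrease of $E$ is $\lesssim1$. By (a) and Lemma 2.1, each cycle decreases $E$ by at least $2^{-2m-3L}$. By Lemma 2.1 and the Cauchy–Schwarz inequality,

$$\|w^Q-w^{Q'}\|\lesssim\sqrt{\ell\,(E_Q-E_{Q'})} \tag{3.3}$$

whenever $Q'$ comes at most $\ell$ cycles after $Q$.

*A window in which few indices change.* Cut the sequence into $2^{12L}$ windows of $2^{8L}$ cycles. In one of them $E$ decreases by $\lesssim2^{-12L}$. Let $J$ be the set of indices whose membership in the corral changes during this window. By (3.3) and Lemma 3.1(2), they are all $2^{-L}$-critical for its first corral. Hence $|J|<p_0$.

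*Separated corrals with many critical indices.* Cut the window into $2^{6L}$ blocks of $2^{2L}$ cycles. For some $\gamma\in\Gamma$, at least $2^{6L}/|\Gamma|$ blocks decrease $E$ by an amount in $[\gamma,2\gamma)$. Consider only these blocks.

No corral repeats, so at least $2L$ indices change membership within each block. They belong to $J$. By (3.3) and Lemma 3.1(2), they are $2^{5L/4}\sqrt\gamma$-critical for the first corral of the block.

Keep the first corral of every $2^{4L}$th such block. The values of $E$ at two kept corrals differ by at least $2^{4L}\gamma$. Lemma 3.1(1) therefore gives

$$2^{2L}\sqrt\gamma\lesssim\|w^Q-w^{Q'}\| \tag{3.4}$$

for any two of them. Some index $i_0$ belongs to at least $2^{2L}/(m|\Gamma|)\ge2^L$ kept corrals. Let $\mathcal F$ be the family of these.

*Selecting independent corrals.* Take two members of $\mathcal F$ and obtain $Q,Q',i$ from Lemma 3.1(3).

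- If at least half of $\mathcal F$ omits $i$, select $Q$ and retain the members omitting $i$. The linear functional $w_i$ vanishes on the retained members.
- Otherwise select $Q'$ and retain the members containing $i$. The linear functional $(Gw)_i-(Gw)_{i_0}$ vanishes on the retained members and equals $g_i^{Q'}$ at the selected one.

In either case (3.4) shows that the vector $w$ of the selected corral has distance at least $2^{7L/4}\sqrt\gamma$ from the span of the retained ones. We can do this $L$ times. Numbered in reverse order, the selected corrals violate (c).

Hence every descent sequence has fewer than $2^{20L}$ major cycles. □

For $m>n$ the vector $Pw$ no longer determines $w$. A simpler argument still gives a subexponential bound when $m$ is polynomial in $n$.

**Theorem 3.4:** *Assume (A), with $m$ arbitrary. With probability at least $1-\eta$, every descent sequence has at most $(mn\phi/\eta)^{O(1)}(m+1)^{O(\sqrt n)}$ major cycles.*

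(Proof) Put $p=\lceil\sqrt n\,\rceil$ and $L=\lceil c_0(\sqrt n\log(m+1)+\log\Lambda)\rceil$, with $c_0$ large. There are at most $(m+1)^n$ sets $Q$ with $|Q|\le n$. By (3.1), with probability at least $1-\eta/2$ we have $\|P\|\le\Lambda$ and $\Lambda^{-1}\le\|v^Q\|\le\sqrt n\,\Lambda(m+1)^n$ for all nonempty such $Q$.

Given $P_Q$, the events $|g_j^Q|\le2^{-L}\|v^Q\|$ $(j\notin Q)$ are independent, and each has probability at most $2\sqrt n\,\phi\,2^{-L}$. So, except with probability $(m+1)^n2^{-pL/2}\le\eta/2$, fewer than $p$ of them occur for each $Q$.

Suppose that a descent sequence has more than $2^{6L}$ cycles. Discard its last corral, for which $X_Q$ may vanish, and take $2^{5L}$ consecutive windows of $2^L$ cycles. In one of them $\log\|v^Q\|$ increases by $\lesssim2^{-5L}$. Let $Q_0$ be its first corral. By Lemma 2.1, every corral $Q$ of this window satisfies

$$\|v^Q-v^{Q_0}\|\lesssim2^{-2L}\|v^{Q_0}\|\le2^{-2L}\|v^Q\| .$$

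Since $g^Q-g^{Q_0}=P^\top(v^Q-v^{Q_0})$, both $Q\setminus Q_0$ and $Q_0\setminus Q$ have fewer than $p$ elements. So the window contains at most $(m+1)^{2p}\le2^L$ different corrals. This is a contradiction, since it contains $2^L+1$. □

## 4. A Nearly Orthogonal Problem with a Long Flow

The following construction runs a smaller problem, resets it, and runs it again. The same general pattern appears in [5]. We need a version in which the off-diagonal entries are small and all magnitudes grow only by a polynomial factor at each level.

**Lemma 4.1:** *Let $s=2k+1\le n$, $T=2\cdot3^k$ and $V=(4n^2)^k$. There are a symmetric $s\times s$ matr$H^*$ with unit diagonal and off-diagonal entries in $[-1/n,1/n]$, a vector $h^*$, and a flow $(w^*,z^*)$ for $(H^*,h^*)$ on $[0,T]$ with the following properties.*

*(1) $\|h^*\|_\infty\le V$, $\|w^*\|_\infty\le V$ and $\|z^*\|_\infty\le VT$.*

*(2) There are $2^k$ nonoverlapping time intervals such that $z^*_1=1$ at the beginning of each and $y^*_1$ increases by one during each.*

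(Proof) For $k=0$ take $H^*=h^*=z^*(0)=1$. Then $w^*=0$ until time one, and $w^*=1$ afterwards.

Given the problem for $k$, add indices $p$ and $q$. For each old index $j$ put

$$h_p=2nV,\qquad h_q=2nh_p,\qquad H_{pq}=\frac1n,\qquad H_{jq}=0,\qquad H_{jp}=\frac1{h_p}\Big(h_j^*+\frac{z_j^*(0)-z_j^*(T)}{T}\Big). \tag{4.1}$$

Then $|H_{jp}|\le1/n$. Define $w$ on $[0,3T]$ as follows, all unspecified components being zero.

- On $[0,T]$, use $w^*(t)$.
- On $[T,2T]$, put $w_p=h_p$.
- On $[2T,3T]$, use $w^*(t-2T)$ and put $w_q=h_q$.

During the middle period the old slacks move linearly from $z^*(T)$ to $z^*(0)$. They therefore stay nonnegative, and in the third period they repeat their motion.

The old variables contribute at most $V\le h_p/2$ in absolute value to $\dot z_p$. So $\dot z_p$ is negative, zero and positive in the three periods. Choose $z_p(0)$ so that $z_p(T)=0$. The values of $\dot z_q$ in the three periods are $-h_q$, $h_p/n-h_q<0$ and $0$. Choose $z_q(0)$ so that $z_q(2T)=0$.

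This is a flow. It satisfies (1) with $4n^2V$ and $3T$ in place of $V$ and $T$, and the number of intervals in (2) has doubled. □

## 5. Embedding a Prescribed Problem in a Gaussian Polytope

From now on the points are independent and standard Gaussian. We say that an event holds *with high probability* if its probability tends to one as $n\to\infty$. We use the following fact from [4]: with probability at least $1-2\exp(-x^2/2)$, the singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+x$ of $\sqrt p$.

Let $c_1>0$ be a sufficiently small constant. Put

$$K=\Big\lfloor\frac{c_1n}{\log n}\Big\rfloor,\qquad s=\text{the largest odd integer with } s^3\le K^2/n,\qquad\varepsilon=\exp(-K/s^2), \tag{5.1}$$

where $\log$ is the natural logarithm. Then

$$\sqrt{s/K}\le\sqrt{sn}/K\le1/s,\qquad\varepsilon\le n^{-s/c_1}. \tag{5.2}$$

In this section $n$ is large, and the constants in $O(\cdot)$ do not depend on $c_1$.

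Let $S=\{1,\dots,s\}$, and let $B$ index $K$ further points. If the slacks of $B$ stay at zero, then $w_B$ can be eliminated from (2.3). What remains on $S$ is a flow for

$$H(B)=G_{SS}-G_{SB}G_{BB}^{-1}G_{BS},\qquad h(B)=e-G_{SB}G_{BB}^{-1}e. \tag{5.3}$$

Fix a symmetric $s\times s$ matrix $H^\circ$ and a vector $h^\circ$ with

$$\|H^\circ-I\|\le\sqrt{s/n},\qquad\|h^\circ\|_\infty\le1. \tag{5.4}$$

We say that a linearly independent $K$-tuple $B$ *realizes* $(H^\circ,h^\circ)$ if, for some $\beta\in[n/2,n]$,

$$G_{BB}^{-1}e>\frac{e}{4n},\qquad\|H(B)-\beta H^\circ\|<n^2\varepsilon,\qquad\|h(B)-h^\circ\|<n^2\varepsilon. \tag{5.5}$$

For fixed $P_S$, these tuples form an open set. The first condition says, with a margin, that $B$ is a corral.

We use the following result [8, Theorem 1.6]. Let a nonempty multiset of subsets of an $N$-element set be given, each of size at most $K$. Suppose that every set of $k$ elements is contained in at most a fraction $\kappa^{-k}$ of its members, for every $k$. Then a uniformly random subset of size $c_2N\kappa^{-1}\log K$ contains a member, with probability tending to one as $K\to\infty$. Here $c_2$ is an absolute constant.

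Call a probability measure on $(\mathbf R^n)^K$ *$b$-spread* if, for every $k$, its marginal on any $k$ positions has density at most $b^k$ with respect to the standard Gaussian measure.

**Lemma 5.1:** *If an open set $\mathcal A\subseteq(\mathbf R^n)^K$ carries a $b$-spread measure, then a sample of at least $4c_2bK\log K$ independent standard Gaussian points contains, in some order, a tuple of $\mathcal A$. The probability of failure tends to zero as $K\to\infty$, uniformly in $\mathcal A$.*

(Proof) Choose a compact $\mathcal A_0\subseteq\mathcal A$ of measure at least $1/2$ whose tuples have distinct entries, and condition the measure on it. Partition $\mathbf R^n$ into $N$ cells of equal Gaussian measure by a grid of quantiles. For a fine enough grid, each tuple of $\mathcal A_0$ occupies $K$ different cells and remains in $\mathcal A$ when its points move within their cells.

The set of occupied cells contains $k$ given cells with probability at most $(2bK/N)^k$. Approximating probabilities by rational numbers gives a multiset as above with $\kappa=N/(4bK)$. For large $N$ the sample points fall in distinct cells with probability arbitrarily close to one, and these cells then form a uniformly random subset. The cited result applies. □

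**Lemma 5.2:** *Fix $P_S$ with all singular values within $2\sqrt s$ of $\sqrt n$. The tuples realizing $(H^\circ,h^\circ)$ carry a $b$-spread measure, where $b$ is an absolute constant.*

(Proof) We start from a Gaussian tuple and apply one small affine map, depending on the tuple, to all its points.

*Coordinates.* Rotate the space so that $P_S$ consists of an $s\times s$ matrix $R$ followed by zero rows. Write the tuple as the rows of a $K\times n$ matrix $(A,D)$, where $A$ has $s$ columns. Put

$$W=DD^\top,\qquad\Sigma=A^\top W^{-1}A,\qquad u=A^\top W^{-1}e .$$

We have $G_{BB}=W+AA^\top$ and $G_{BS}=AR$. The Woodbury identity gives

$$H(B)=R^\top(I+\Sigma)^{-1}R,\qquad h(B)=e-R^\top(I+\Sigma)^{-1}u, \tag{5.6}$$

$$G_{BB}^{-1}e=W^{-1}e-W^{-1}AR^{-\top}(e-h(B)). \tag{5.7}$$

Let $\alpha=\operatorname{tr}W^{-1}$, $\Omega=W^{-1}/\alpha$ and $\|x\|_\Omega^2=x^\top\Omega x$. Put

$$Z=(e/\|e\|_\Omega,\ A),\qquad M=Z^\top\Omega Z ,$$

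with columns numbered $0,1,\dots,s$. The blocks of $M$ are $1$, $u/(\alpha\|e\|_\Omega)$ and $\Sigma/\alpha$. So for fixed $D$, the matrix $M$ determines $H(B)$ and $h(B)$.

*Typical tuples.* With high probability a Gaussian tuple has the following properties, where $c_3>0$ is a small absolute constant. We call such a tuple *typical*.

(T1) $\|W/n-I\|\le3\sqrt{K/n}$ and $\|nW^{-1}e-e\|_\infty\le1/2$.

(T2) $\|M-I\|=O(1/s)$.

(T3) Every row of $Z$ and of $K\Omega Z$ has norm $O(\sqrt s)$.

(T4) Every submatrix of $Z$ formed by at most $c_3K$ rows has norm at most $\sqrt K/20$.

The first part of (T1) is the singular value bound. It gives $\|nW^{-1}e-e\|\le4K/\sqrt n$. The component of this vector along $e$ has entries $o(1)$. By rotational invariance, the remaining component has a uniformly random direction in $e^\perp$. With high probability its entries are therefore $O(\sqrt{K\log K/n})=O(\sqrt{c_1})$. This proves (T1).

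It follows from (T1) that $n\alpha/K$, $\|e\|_\Omega$ and the eigenvalues of $K\Omega$ are all $1+o(1)$. Now condition on $D$. For a unit vector $x$, the variable $x^\top A^\top\Omega Ax$ is a sum of independent squared standard Gaussians, with weights at most $2/K$ that sum to one. Bernstein's inequality on a $1/4$-net of size $9^s$ gives $\|A^\top\Omega A-I\|=O(\sqrt{s/K})$. The off-diagonal block of $M$ is centered Gaussian with variances $O(1/K)$. With (5.2), this proves (T2).

Property (T3) follows from (T1) and Gaussian tail bounds, since $s/\log K\to\infty$. Property (T4) follows from the singular value bound with $x=\sqrt K/100$ and a union bound over the sets of rows.

*The correction.* For a typical tuple put $\beta=n/(1+\alpha)$ and

$$\Sigma^\circ=R(\beta H^\circ)^{-1}R^\top-I,\qquad u^\circ=R(\beta H^\circ)^{-1}(e-h^\circ).$$

These values would give $H(B)=\beta H^\circ$ and $h(B)=h^\circ$ in (5.6). Let $M^\circ$ be the corresponding value of $M$. It depends on $D$ but not on $A$. By (5.4) and the assumption on $R$, both $\|\Sigma^\circ-\alpha I\|$ and $\|u^\circ\|$ are $O(\sqrt{s/n})$. Hence

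$$\|M^\circ-I\|=O(\sqrt{sn}/K)=O(1/s). \tag{5.8}$$

Write $M=U^\top U$ and $M^\circ=U^{\circ\top}U^\circ$, with $U$ and $U^\circ$ upper triangular with positive diagonal. Both factors have $(0,0)$ entry one, which leaves $\ell=s(s+3)/2\le s^2$ free entries. Write $Z=\Theta U$, so that the columns $\theta_0,\dots,\theta_s$ of $\Theta$ are $\Omega$-orthonormal.

Obtain $U'$ from $U^\circ$ by adding independent uniform variables on $[-\varepsilon,\varepsilon]$ to its free entries. Define $A'$ by

$$Z'=(e/\|e\|_\Omega,\ A')=\Theta U'=ZU^{-1}U'. \tag{5.9}$$

Our measure is the law of $(A',D)$, conditioned on $(A,D)$ being typical. The singular values of $U$ and $U'$, and hence their diagonal entries, are $1+O(1/s)$. By (T3), *the squared norm of each row changes by $O(1)$.*

The corrected tuple has $Z'^\top\Omega Z'=M^\circ+O(s\varepsilon)$. By (5.6) it satisfies the last two conditions of (5.5), with errors $O(ns\varepsilon)$. The rows of $W^{-1}A'$ have norm $O(\sqrt s/n)$ by (T3). So the second term of (5.7) has entries $O(s/n^{3/2})=o(1/n)$, and (T1) gives the first condition. Thus the corrected tuple realizes $(H^\circ,h^\circ)$.

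It remains to bound the marginals. Fix $D$ and a set $J$ of $k\ge1$ rows. It suffices to show that the law of $A'_J$, restricted to typical $A$ and not renormalized, has density $\exp(O(k))$ with respect to the Gaussian measure.

*Case 1: $k\le c_3K$.* Fix also $U'$ and the rows of $A$ outside $J$, and consider the map $A_J\mapsto A'_J$ on typical tuples. Column $i$ of $A'$ depends only on columns $1,\dots,i$ of $A$. By (T4), $\|\Theta_J\|\le\sqrt K/10$.

The map is injective. Suppose that $A\ne\tilde A$ have the same image. Let $i$ be the first column in which they differ, and let $x$ be the difference of these columns. The vector $x$ is supported on $J$. We have $\theta_l=\tilde\theta_l$ for $l<i$, and equality of the images gives $(\theta_i)_J=(\tilde\theta_i)_J$. Hence

$$x_J=\Theta_J(U_{\cdot i}-\tilde U_{\cdot i}).$$

The column $U_{\cdot i}$ lists the coordinates of $A_{\cdot i}$ along $\theta_0,\dots,\theta_{i-1}$ and the $\Omega$-norm of its remaining part. Therefore $\|U_{\cdot i}-\tilde U_{\cdot i}\|\le\|x\|_\Omega\le2\|x\|/\sqrt K$. This gives $\|x\|\le\|x\|/5$, a contradiction.

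The Jacobian matrix of the map is block triangular. Let $\Pi_i=\sum_{l\le i}\theta_l(\Omega\theta_l)^\top$. Differentiating the Gram–Schmidt formula for $\theta_i$ shows that the $i$th diagonal block is

$$\frac{U'_{ii}}{U_{ii}}\,\big(I-(\Pi_i)_{JJ}\big). \tag{5.10}$$

The matrix $(\Pi_i)_{JJ}$ has norm at most $\|\Theta_J\|\|\Omega\Theta\|\le1/5$. Its nuclear norm is at most the product of the Frobenius norms of $\Theta_J$ and $(\Omega\Theta)_J$, which is $O(ks/K)$ by (T3). So the determinant of (5.10) is at least $\exp(-O(k/s+ks/K))$ in absolute value. Since $s^2\le K$, the product over $i$ is at least $\exp(-O(k))$.

The Gaussian densities at $A_J$ and $A'_J$ differ by a factor $\exp(O(k))$. The required bound now follows from the change of variables formula.

*Case 2: $k>c_3K$.* It suffices to bound the relative density of the whole of $A'$ by $\exp(O(K))$. Taking polar coordinates in one column after another, we can write Lebesgue measure as

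$$dA=\chi(U)\,dU\,d\mu(\Theta),\qquad\chi(U)=\prod_{i=1}^sU_{ii}^{K-i-1},$$

for a measure $\mu$ on the frames. Let $\gamma(\Theta U)$ denote the Gaussian density at $A$. The relative density of $A'$ at $\Theta U'$ is at most

$$(2\varepsilon)^{-\ell}\int\frac{\gamma(\Theta U)\,\chi(U)}{\gamma(\Theta U')\,\chi(U')}\,dU ,$$

where the integral is over those $U$ for which $\Theta U$ is typical. The ratio of the Gaussian densities is $\exp(O(K))$. The ratio of the values of $\chi$ is $(1+O(1/s))^{Ks}=\exp(O(K))$. The domain has volume at most $4^\ell$, and $\varepsilon^{-\ell}\le\exp(K)$. This proves the bound. □

**Theorem 5.3:** *Let $c_1$ be sufficiently small, and let $(H^\circ,h^\circ)$ be a deterministic pair satisfying (5.4). With high probability, some $B\subseteq\{s+1,\dots,\lceil n/2\rceil\}$ with $|B|=K$ realizes $(H^\circ,h^\circ)$.*

(Proof) With high probability $P_S$ satisfies the hypothesis of Lemma 5.2. The other points are independent of $P_S$. There are at least $4c_2bK\log K$ of them when $c_1$ is small, so Lemma 5.1 applies. □

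## 6. The Worst and the Best Initial Hyperplanes

**Theorem 6.1:** *For every $a\ge1$ there is $c>0$ with the following property. Let $n/2\le m\le n^a$, and let $P_1,\dots,P_m$ be independent standard Gaussian points in $\mathbf R^n$. With high probability there is a nonempty open set of vectors $C$ such that the dual algorithm, started from the supporting hyperplane with normal $C$, performs at least*

$$2^{\,c\,(n/\log^2n)^{1/3}}$$

*major cycles, however ties are broken. If $m\le n$, these hyperplanes can be taken to be separating.*

(Proof) Use (5.1) with $c_1\le1/10$ small in terms of $a$, and write $s=2k+1$. Take $H^*,h^*,w^*,z^*,T,V$ from Lemma 4.1, and put $\omega=1/(n^3V)$. The pair $(H^*,\omega h^*)$ satisfies (5.4). Let $B$ be the lexicographically first set given by Theorem 5.3 for this pair, with $\beta$ as in (5.5). Put $J=B\cup S$.

With high probability the Gram matrix of the first $\lceil n/2\rceil$ points has its eigenvalues in $[n/25,4n]$. The same then holds for $G_{JJ}$.

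*An exact flow for nearby data.* Obtain $\tilde G$ from $G_{JJ}$ by adding $\beta H^*-H(B)$ to its $S\times S$ block. Obtain $\tilde e$ from $e$ by adding $\omega h^*-h(B)$ to its $S$ block. Define

$$\tilde w_S=\frac\omega\beta\,w^*,\qquad\tilde w_B=G_{BB}^{-1}(e-G_{BS}\tilde w_S),\qquad\tilde z_S=\omega z^*,\qquad\tilde z_B=0. \tag{6.1}$$

We have $\|\tilde w_S\|=O(\sqrt s/n^4)$ and $\|G_{BB}^{-1}G_{BS}\|=O(1)$. So $\tilde w_B>0$ by (5.5). By (5.3), the pair $(\tilde w,\tilde z)$ is a flow for $(\tilde G,\tilde e)$ on $[0,T]$. For large $n$ we also have $\|\tilde w\|\le1$.

*The hyperplane.* We choose $C$ whose slacks equal $\tilde z(0)$ on $J$ and exceed $T(\|G\|+1)$ outside $J$.

If $m\le n$, the points are almost surely linearly independent. We can then solve $P^\top C=e+z$ for any such slack vector $z$. This gives $d=1$, so the hyperplane is separating.

For general $m$, let $C_0$ be the least-norm solution of $P_j^\top C_0=-1$ for $j\in J$ and $P_j^\top C_0=0$ for the other $j\le\lceil n/2\rceil$. Then

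$$\|C_0\|^2\le25|J|/n\le50c_1/\log n .$$

The remaining points are independent of $C_0$. Each satisfies $P_j^\top C_0\le-1$ with probability at most $n^{-1/(100c_1)}$, so with high probability none does. Now take any solution of $P_J^\top C=\tilde z(0)$ and add a large positive multiple of $C_0$.

In either case we allow $C$ to vary in a small neighborhood. We choose it so that the slacks on $J$ stay within $\delta=n^2\varepsilon$ of $\tilde z(0)$, the strict bounds outside $J$ persist, and $d$ stays positive if $m\le n$.

*The run.* Let $(w,z)$ be the flow of the algorithm. As long as the slacks outside $J$ are positive, every corral is contained in $J$. Then $X_0\ne0$, $\|w\|\le25/\sqrt n\le1$, and no slack changes faster than $\|G\|+1$. Hence this situation persists throughout $[0,T]$.

Apply Lemma 2.2 on $J$. By (5.2) we have $\sqrt\delta\le n^{1-5s}$, whereas $T\le n^s$ and $\omega/(4n)\ge n^{-2s-5}$. For large $n$ it follows that

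$$\|y_J-\tilde y\|<\frac{\omega}{4n},\qquad\|z_J-\tilde z\|<\frac\omega{4n}.$$

Consider any of the $2^k$ intervals of Lemma 4.1. At its beginning $\tilde z_1=\omega$, so $z_1>0$ and index $1$ is not in the corral. During the interval $\tilde y_1$ increases by at least $\omega/n$, so $y_1$ increases. Therefore index $1$ is inserted during each of these intervals. Since $k\ge c\,(n/\log^2n)^{1/3}$ for a suitable $c>0$, the theorem follows. □

The opposite extreme is elementary and needs no randomness.

**Lemma 6.2:** *If $P_1,\dots,P_m$ are linearly independent, there is an initial separating supporting-hyperplane from which the dual algorithm performs fewer than $m$ major cycles.*

(Proof) Let $Q$ be a corral with $|Q|\ge2$. Within its affine hull, the largest ball about $X_Q$ contained in its simplex touches some facet at a relative interior point. This point is the minimum-norm point of the affine hull of the facet, so the facet is a corral.

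Starting from the optimal corral, we thus obtain a chain of corrals $Q_1\subset\dots\subset Q_q$ with $|Q_k|=k$ and $Q_q$ optimal. The index $j_k\in Q_{k+1}\setminus Q_k$ is improving for $Q_k$, because $E$ is convex and $E_{Q_{k+1}}<E_{Q_k}$.

Choose $0<t_1\ll t_2\ll\dots\ll t_{q-1}$. Put $z(0)=-\sum_kt_kg^{Q_k}$ on $Q_q$, and make the other slacks large. Let $w=w^{Q_k}$ for successive periods of length $t_k$. The slack of $j_k$ is positive until the end of period $k$, provided $t_k$ is large compared with the earlier periods, and it is zero afterwards. So the algorithm follows the chain when started from a solution of $P^\top C=e+z(0)$. □

Theorem 3.3 with $\phi=1$ and $\eta=1/n$, Theorem 6.1 and Lemma 6.2 together prove (1.2).

Every run of the dual algorithm is a descent sequence. Hence, for Gaussian points with $n/2\le m\le n$, the longest run of Wolfe's method over all insertion rules also has length $\exp(n^{1/3+o(1)})$ with high probability. In particular, the exponent $1/3$ in Theorem 3.3 cannot be lowered.

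Two questions remain open here. For polynomially many points with $m>n$, Theorems 3.4 and 6.1 place the exponent only between $1/3$ and $1/2$. We also do not know whether the dual algorithm is polynomial on Gaussian points when the initial normal is chosen independently of them.

## References

[1] K. H. Borgwardt: *The Simplex Method: A Probabilistic Analysis* (Springer, Berlin, 1987).

[2] D. Chakrabarty, P. Jain and P. Kothari: Provable submodular minimization using Wolfe's algorithm, in: *Advances in Neural Information Processing Systems* **27**, 2014.

[3] S. Y. Chang and K. G. Murty: The steepest descent gravitational method for linear programming, *Discrete Applied Mathematics* **25** (1989) 211–239.

[4] K. R. Davidson and S. J. Szarek: Local operator theory, random matrices and Banach spaces, in: *Handbook of the Geometry of Banach Spaces, Vol. I* (North-Holland, Amsterdam, 2001), pp. 317–366.

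[5] J. A. De Loera, J. Haddock and L. Rademacher: The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential, *SIAM Journal on Computing* **49** (2020) 138–169.

[6] Y. Disser and N. Mosis: Wolfe's minimum-norm-point method generalizes the simplex method, arXiv:2611.12680 (2026).

[7] M. Etscheid and H. Röglin: Smoothed analysis of local search for the maximum-cut problem, *ACM Transactions on Algorithms* **13** (2017), Article 25.

[8] K. Frankston, J. Kahn, B. Narayanan and J. Park: Thresholds versus fractional expectation-thresholds, *Annals of Mathematics* **194** (2021) 475–495.

[9] S. Fujishige and P. Zhan: A dual algorithm for finding the minimum-norm point in a polytope, *Journal of the Operations Research Society of Japan* **33**, No. 2 (1990).

[10] S. Lacoste-Julien and M. Jaggi: On the global linear convergence of Frank–Wolfe optimization variants, in: *Advances in Neural Information Processing Systems* **28**, 2015.

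[11] C. L. Lawson and R. J. Hanson: *Solving Least Squares Problems* (Prentice-Hall, Englewood Cliffs, N. J., 1974).

[12] B. Manthey and H. Röglin: Improved smoothed analysis of the k-means method, in: *Proceedings of the 20th ACM–SIAM Symposium on Discrete Algorithms*, 2009, pp. 461–470.

[13] T. L. Morin, N. Prabhu and Z. Zhang: Complexity of the gravitational method for linear programming, *Journal of Optimization Theory and Applications* **108** (2001) 633–658.

[14] L. Rademacher and C. Shu: The smoothed complexity of Frank–Wolfe methods via conditioning of random matrices and polytopes, *Mathematical Statistics and Learning* **5** (2022) 273–310.

[15] D. A. Spielman and S.-H. Teng: Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *Journal of the ACM* **51** (2004) 385–463.

[16] H. Tanaka: Stochastic differential equations with reflecting boundary condition in convex regions, *Hiroshima Mathematical Journal* **9** (1979) 163–177.

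[17] P. Wolfe: Finding the nearest point in a polytope, *Mathematical Programming* **11** (1976) 128–149.
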